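# Gaussian reduction of an ill-posed problem with random data of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second member of an ill-posed equation $Ax=u$ is measured $n$ times, with independent centred errors of the same unknown law. Only a covariance bound $\Sigma$ and a directional moment bound of order $p>2$ are given. We build from the sample a new second member whose law approaches, in total variation, the Gaussian law with mean $Ax$ and covariance $(1+o(1))\Sigma/n$. We assume that the set of exact second members is bounded and has Kolmogorov widths $O(d^{-\beta})$ in the norm defined by $\Sigma$, with $\beta>(p-1)/(2p-4)$. Under a directional Cramér condition, $\beta>1/2$ suffices. Gaussian confidence domains and rates of almost complete (a.co) convergence then carry over to the unknown law, for every algorithm and every norm. For ellipsoids with a smaller exponent, no such reduction exists.

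**Résumé**

**Réduction gaussienne d'un problème mal posé à données aléatoires de loi inconnue.** À partir de $n$ mesures indépendantes, on construit un second membre asymptotiquement gaussien en variation totale, sans perte de variance au premier ordre. On suppose connues une borne de la covariance et une borne des moments directionnels d'ordre $p>2$. Les épaisseurs de l'ensemble borné des données exactes doivent décroître avec un exposant supérieur à $(p-1)/(2p-4)$. Ce seuil est optimal pour les ellipsoïdes.

## Version française abrégée

Lorsque les erreurs sont gaussiennes de covariance connue, la moyenne des mesures résume l'échantillon. Nous cherchons une statistique qui joue ce rôle lorsque leur loi est inconnue.

Le Théorème 1 en fournit une sous les hypothèses ci-dessus. Elle ajoute à une moyenne pondérée un polynôme d'un vecteur gaussien auxiliaire, dont les coefficients sont calculés sur une petite partie de l'échantillon. Le Théorème 2 établit l'optimalité de l'exposant, le cas d'égalité restant ouvert. Deux corollaires portent sur la convergence presque complète, les domaines de confiance et le risque minimax sur un convexe.

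## 1. Introduction

Let $A$ be a linear operator with $\|A\|\le1$ on a real separable Hilbert space $H$. We look for the solution of

$$Ax=u \tag{1}$$

in a given set $M\subset H$, from measurements

$$u_i=Ax+\xi_i,\qquad i=1,\dots,n, \tag{2}$$

whose errors are independent, centred and identically distributed.

Dahmani and Bouhmila [4] summarize the sample by its mean $\bar u$, which they regard as exhaustive. Under Cramér's condition, they study the a.co convergence of a Landweber algorithm and a confidence domain for the pseudo-solution of $Ax=\bar u$.

For Gaussian errors of known covariance, $\bar u$ is indeed exhaustive, and much of the statistical theory of (1) is written for that case. This Note asks when all of that theory can be used with errors of unknown law.

### 1.1. Admissible errors

Let $\Sigma$ be a known bounded operator with $\Sigma e_j=\sigma_j^2e_j$, $\sigma_j>0$, in an orthonormal basis. We identify $y\in H$ with the sequence $(\langle y,e_j\rangle/\sigma_j)_j$. The norm and inner product of $\ell^2$ are written $|\cdot|$ and $(\cdot,\cdot)$. Errors may be arbitrary random sequences, so that white noise is included.

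Fix $L>0$. For $2\le p<\infty$, let $\mathcal P_p$ be the class of centred laws such that, for every finitely supported $h$ with $|h|=1$,

$$E(h,\xi)^2\le1,\qquad E|(h,\xi)|^p\le L^{p-2}. \tag{3}$$

The first inequality says that the covariance is at most $\Sigma$. The class $\mathcal P_\infty$ is defined by the directional Cramér condition $E|(h,\xi)|^q\le\frac{q!}{2}L^{q-2}$ for all integers $q\ge2$. When $\sum\sigma_j^2<\infty$, this implies a Cramér condition on $\|\xi\|$, as in [4].

The coordinates of an error may be dependent, and no density is assumed.

### 1.2. Gaussian reduction

Let $\zeta$ be a sequence of independent standard normal variables, and let $\mathcal N(\theta,\tau^2)$ be the law of $\theta+\tau\zeta$. In the original coordinates its covariance is $\tau^2\Sigma$. Statistics and estimators may use auxiliary randomization.

A *Gaussian reduction at level $\tau_n$* is a sequence of statistics $\tilde u_n$ of the sample (2) such that the total variation distance between the law of $\tilde u_n$ and $\mathcal N(Ax,\tau_n^2)$ tends to zero, uniformly over $x\in M$ and over $\mathcal P_p$. This is Le Cam's comparison of experiments [11], with the error law as a nuisance parameter.

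The existence of a reduction will depend on the Kolmogorov widths

$$a_d=\inf_{F\subset\ell^2,\ \dim F\le d}\ \sup_{x\in M}\ \inf_{y\in F}|Ax-y|$$

and on the exponent

$$\beta_p=\frac{p-1}{2(p-2)},\qquad \beta_2=\infty,\qquad \beta_\infty=\frac12 .$$

Earlier work on model (2) with an unknown law concerns particular methods or losses. Consistency and rates for spectral methods are proved in [8–10]. For $A=I$ and Euclidean loss, minimax rates on star-shaped sets are known up to constants [17,18].

Gaussian approximations valid for all bounded losses exist for density estimation [16] and for regression with a specified error law [1,7], where smoothness $1/2$ is critical [2]. Reductions between specified noise laws are obtained from signed kernels in [12].

Normal approximation of the mean covers a smaller range than we need. For isotropic vectors of length $\sqrt d$ in $\mathbb R^d$, its worst Wasserstein error is of order $d/\sqrt n$, up to a logarithm [20]. We shall work in dimensions close to $n$.

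## 2. Results

**Theorem 1.** *Let $2<p\le\infty$. Assume that $AM$ is bounded in $\ell^2$ and that $a_d=O(d^{-\beta})$ with $\beta>\beta_p$. Then there is a Gaussian reduction at a level $\tau_n\ge n^{-1/2}$ with $n\tau_n^2\to1$.*

*More precisely, there are $c>0$ and a sequence $\rho_n$, with $n^b\rho_n\to0$ for every $b$, such that*

$$\big|P\{\tilde u_n\in B\}-\mathcal N(Ax,\tau_n^2)(B)\big|\le n^{-c}\,\mathcal N(Ax,\tau_n^2)(B)+\rho_n \tag{4}$$

*for all $x\in M$, all laws in $\mathcal P_p$ and all Borel sets $B\subset\mathbb R^{\mathbb N}$.*

Below the threshold, even a small polynomial increase of the variance does not help.

**Theorem 2.** *Let $2\le p\le\infty$, $0<\beta<\beta_p$ and $c_0>0$. Assume that, for every $d$, $AM$ contains the centred ball of radius $c_0d^{-\beta}$ of some $d$-dimensional subspace of $\ell^2$. Then there is $c>0$ such that, for all levels with $0<\tau_n^2\le n^{c-1}$ and all statistics $\tilde u_n$,*

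$$\sup_{x\in M}\ \sup_{\mathcal P_p}\ \sup_B\ \big|P\{\tilde u_n\in B\}-\mathcal N(Ax,\tau_n^2)(B)\big|\longrightarrow1 .$$

For example, take $\Sigma=\sigma^2I$, singular values of $A$ of order $j^{-\varrho}$, and $M=\{(A^*A)^\nu z:\|z\|\le1\}$. Then $AM$ is an ellipsoid, and both geometric hypotheses hold with $\beta=\varrho(1+2\nu)$. The threshold is $1$ for three moments, $3/4$ for four moments and $1/2$ under Cramér's condition.

We do not settle the case $\beta=\beta_p$. Also, Theorem 2 concerns the reproduction of the whole Gaussian observation, and makes no claim about the risk for a particular loss.

In the corollaries, $\|\cdot\|_*$ is any lower semicontinuous seminorm on $H$, possibly taking infinite values, and $Y_n$ has law $\mathcal N(Ax,\tau_n^2)$.

**Corollary 1.** *Assume the hypotheses of Theorem 1. For any Borel maps $T_n$ with values in $H$ and any $r_n>0$,*

$$\sum_nP\{\|T_n(\tilde u_n)-x\|_*>r_n\}<\infty\iff\sum_nP\{\|T_n(Y_n)-x\|_*>r_n\}<\infty .$$

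*If measurable confidence domains satisfy $\sup_{x\in M}P\{x\notin D_n(Y_n)\}\le\gamma_n$, with $\gamma_n\ge n^{-b}$ for some $b$ and all large $n$, then $P\{x\notin D_n(\tilde u_n)\}\le(1+o(1))\gamma_n$ uniformly over $M$ and $\mathcal P_p$.*

When $\sum\sigma_j^2<\infty$, our statistic belongs to $H$. The corollary then applies to the Landweber algorithm

$$x_{k+1}=x_k-A^*Ax_k+A^*\tilde u_n$$

with any stopping rule based on $\tilde u_n$, and to its projected or thresholded versions.

**Corollary 2.** *Assume in addition that $M$ is convex, that its diameter for $\|\cdot\|_*$ is finite and positive, and that $L$ is large enough for $\mathcal P_p$ to contain $\mathcal N(0,1)$. For $q>0$, let*

$$\mathcal R_n=\inf_{\hat x}\ \sup_{x\in M}\ \sup_{\mathcal P_p}E\|\hat x(u_1,\dots,u_n)-x\|_*^q ,$$

*and let $\mathcal G(\tau)$ be the minimax risk on $M$, for the same loss, from one observation of law $\mathcal N(Ax,\tau^2)$. Then $\mathcal R_n/\mathcal G(n^{-1/2})\to1$.*

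The main step is the following finite-dimensional statement.

**Proposition 1.** *Fix $\varepsilon,\eta,b>0$. For all large $n$ and every $d\le n$, there is a statistic of $n$ vectors $y_1,\dots,y_n\in\mathbb R^d$ with the following property. Whenever the $y_i$ are independent and identically distributed, with*

$$|y_1|^2\le n^{1-\varepsilon}\ \text{ a.s.},\qquad E\,y_1\otimes y_1\le I,$$

*its law is within $n^{-b}$ in total variation of $N(Ey_1,(1+\eta)I/n)$.*

The construction is guided by a formal identity. If $N$ is Poisson with mean $\lambda$ and $\partial_v$ is the derivative along $v$, then

$$E\prod_{i\le N}(1+\partial_{v_i})=\exp(\lambda\,\partial_{Ev_1}).$$

The right side is a translation, whatever the law of the $v_i$. The product on the left, combined with Gaussian smoothing, is only a signed kernel. We have to imitate it by a probability kernel while adding little variance.

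We use moment-matching weights, as in the wild bootstrap [13], and a polynomial perturbation of a Gaussian vector, in the spirit of Cornish–Fisher [3] and Davie [5]. The error is controlled by a variant of the graph-sum bound of Mingo and Speicher [14].

## Appendix A

**Proof of Proposition 1.** Since independent noise can be added, it suffices to obtain the covariance $(1+5\eta)(1-2\eta)^{-2}I/n$ for every $\eta\le1/4$. Put $\delta=n^{-\varepsilon}$ and $v_i=y_i/\sqrt n$. Fix an integer $m\ge2$ with $m\varepsilon>b+2$. In this proof, constants depend only on $\eta$ and $m$.

Tensors carry the Hilbert–Schmidt norm $|\cdot|$. For a smooth function $f$ on $\mathbb R^d$, write

$$\|f\|_{(r)}=\max_{0\le k\le r}\ \sup_y|\nabla^kf(y)|.$$

*Step 1. The weights.* There is a real variable $w$ with finitely many values such that

$$Ew=1,\qquad Ew^2\le1+\eta,\qquad Ew^3=Ew^5=\dots=Ew^{2m+1}=0 .$$

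Indeed, the Vandermonde system $\sum_{i=1}^mc_i(iT)^k=-1$, $k=3,5,\dots,2m+1$, has a solution with $c_i=O(T^{-3})$ as $T\to\infty$. Put mass $1$ at $1$ and mass $|c_i|$ at $\operatorname{sgn}(c_i)\,iT$. The required odd moments vanish, while those of order $0,1,2$ are $1+O(1/T)$. For large $T$, normalization and rescaling give $w$.

Define the even polynomial

$$Q(z)=1-\frac1\eta\sum_{k=2}^{2m}\frac{Ew^k}{k!}z^k .$$

The Taylor polynomial of degree $2m$ of $\log Q$ has the form

$$\ell(z)=-\frac\kappa2z^2+\sum_{k=4,6,\dots,2m}\ell_kz^k,\qquad \kappa=\frac{Ew^2}{\eta}.$$

Call a family $U$ of at most $n$ vectors *admissible* if $|v|^2\le\delta$ for all $v\in U$ and

$$\Gamma_U:=(1+2\eta)I-\kappa\sum_{v\in U}v\otimes v\ \ge0 .$$

Since $\kappa\ge1/\eta$, this implies $\sum_{v\in U}v\otimes v\le I$. Subfamilies of an admissible family are admissible. Set

$$\mathcal L_U=\sum_{v\in U}\ \sum_{k=4,6,\dots,2m}\ell_k\,\partial_v^k .$$

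*Step 2. Sums indexed by graphs.*

**Lemma 1.** *Let $U=(v_j)$ be admissible. Let $G$ be a connected multigraph without bridges, loops being allowed, with $r$ vertices and $e$ edges. Then*

$$\Big|\sum_{j}\ \prod_{\text{edges }aa'}(v_{j(a)},v_{j(a')})\Big|\le n\,\delta^{\,e-r+1},$$

*where $j$ runs over all assignments of indices to the vertices.*

*Proof.* Fix a vertex $o$ and its index. We show that the sum over the other indices is at most $\delta^{e-r+1}$ in absolute value, even when a factor $c_a(j(a))\in[-1,1]$ is inserted at each vertex $a$. We use induction on $e$, the case $e=0$ being trivial.

A loop contributes $\delta$ times such a factor, so we may assume that there are no loops.

If $G$ has a cut vertex $a$, write $G=G_1\cup G_2$, where the two graphs share only $a$ and $o\in G_1$. Both are connected and bridgeless, with fewer edges than $G$. Apply the induction hypothesis to $G_2$ with the index of $a$ fixed, absorb the normalized result into $c_a$, and apply the hypothesis to $G_1$. The exponents $e-r+1$ add.

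Otherwise, choose an edge $ot$. By the $st$-numbering theorem [6], the vertices of a graph without a cut vertex can be ordered from $o$ to $t$ so that each intermediate vertex has an earlier and a later neighbour. (For $r=2$ this is trivial.) Orient the chosen edge from $t$ to $o$, and all other edges forward. Every vertex $a\ne o$ then has $k\ge1$ incoming and $l\ge1$ outgoing edges. For $t$, this uses the absence of bridges. Associate with $a$ the operator

$$T_a=\sum_jc_a(j)\,v_j^{\otimes l}(v_j^{\otimes k})^* .$$

We have

$$\sum_jv_j^{\otimes k}(v_j^{\otimes k})^*\le\delta^{k-1}\Big(\sum_jv_jv_j^*\Big)\otimes I\le\delta^{k-1}I,$$

and likewise for $l$. The Cauchy–Schwarz inequality gives $\|T_a\|\le\delta^{\deg(a)/2-1}$.

Up to the factor $c_o$, the sum is obtained by starting from $v_{j(o)}^{\otimes(\deg(o)-1)}$, applying the $T_a$ in order to the appropriate tensor factors, and taking the inner product with $v_{j(o)}$. It is therefore bounded by

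$$\delta^{\deg(o)/2}\prod_{a\ne o}\delta^{\deg(a)/2-1}=\delta^{\,e-r+1}.\qquad\square$$

A *diagram* is a finite multigraph with two kinds of vertices: *inner vertices*, of even degree at least $4$, and *ends*, of degree $1$. An end is either *Gaussian* or *free*.

Let $g\sim N(0,\eta I)$. Place $\sum_{v\in U}v^{\otimes k}$ at each inner vertex of degree $k$, place $g$ at each Gaussian end, and contract along the edges. This gives a random tensor $\Delta$ indexed by the free ends.

If the diagram is connected, with $r\ge1$ inner vertices and at least one free end, then

$$E|\Delta|^2\le C\,n\,\delta^{2r}, \tag{5}$$

where $C$ depends only on the diagram. To see this, form $|\Delta|^2$ by joining two copies along their free ends. Wick's formula pairs the Gaussian ends in all possible ways, with a factor $\eta$ for each pair. Each resulting multigraph is connected, with $2r$ vertices and at least $4r$ edges. It has no bridge, because all its degrees are even. Lemma 1 gives (5).

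*Step 3. A polynomial perturbation of $g$.*

**Lemma 2.** *For admissible $U$ there is a random vector $X_s^U=g+\sum_{r=1}^ms^r\Phi_r$, polynomial in $g$ and in the vectors of $U$, such that for $0\le s\le1$ and every smooth $f$ with bounded derivatives,*

$$\Big|\frac d{ds}Ef(X_s^U)-E\,\mathcal L_Uf(X_s^U)\Big|\le C\sqrt n\,\delta^m\|f\|_{(2m)} . \tag{6}$$

*For empty $U$, $X_s^U=g$.*

*Proof.* For a vector $X$ of this form, let $J$ be its Jacobian matrix in $g$, and put

$$\Lambda=\sum_{i=0}^m(I-J)^i,\qquad \Theta=(I-J)^{m+1},$$

so that $J\Lambda=I-\Theta$. For a scalar polynomial $R$ in $g$, define

$$D_vR=\eta^{-1}R\,(g,\Lambda v)-R\operatorname{div}(\Lambda v)-(\nabla R,\Lambda v),$$

and set

$$\Psi=\sum_{k=4,6,\dots,2m}\ell_k\sum_{v\in U}(D_v^{k-1}1)\,v .$$

The coefficient of $s^{r-1}$ in $\Psi$ involves only $\Phi_1,\dots,\Phi_{r-1}$. We define $r\Phi_r$ to be this coefficient, successively for $r=1,\dots,m$. Then $\Psi-\partial_sX$ contains only powers $s^r$ with $r\ge m$.

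We claim that $\Phi_r$ is a linear combination of connected diagrams with one free end and $r$ inner vertices. Here and below, the diagrams and their coefficients depend only on $\eta$ and $m$. The claim follows by induction from three observations.

1. Differentiation in $g$ turns one Gaussian end into a free end, in all possible ways. Hence the coefficient of $s^r$ in $\Lambda$ or $\Theta$ is a combination of connected diagrams with two free ends and $r$ inner vertices. The identity matrix is a single edge.

2. The coefficient of $s^r$ in $D_v^i1$ is a combination of diagrams with $r$ inner vertices and $i$ free ends, each contracted with $v$. Every component contains one of these ends. Indeed, the first two terms of $D_v$ create a component with such an end, and the third attaches one to an existing component.

3. Summation over $v\in U$ of an expression containing $k$ copies of $v$ merges these copies into one inner vertex of degree $k$. This connects all the components.

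Thus, for every $r$, the coefficient of $s^r$ in $\Psi$ consists of connected diagrams with $r+1$ inner vertices. This proves the claim, and (5) gives

$$E|\Psi-\partial_sX|\le C\sqrt n\,\delta^m . \tag{7}$$

Gaussian integration by parts gives $E[\phi(X)D_vR]=E[R\,(\nabla\phi(X),J\Lambda v)]$, that is,

$$E[R\,\partial_v\phi(X)]=E[\phi(X)D_vR]+E[R\,(\nabla\phi(X),\Theta v)] .$$

Use this with $R=D_v^i1$ and $\phi=\partial_v^{k-1-i}f$, for $i=0,\dots,k-2$. Summing over $v$ and $k$, we obtain

$$E\,\mathcal L_Uf(X)=E(\nabla f(X),\Psi)+\sum_k\ell_k\sum_{i=0}^{k-2}E\Big(\nabla^{k-i}f(X),\ \sum_{v\in U}(D_v^i1)\,v^{\otimes(k-1-i)}\otimes\Theta v\Big).$$

Each summand of the last tensor contains $k$ copies of $v$, and $\Theta$ is divisible by $s^{m+1}$. By the three observations, this tensor is a combination of connected diagrams with at least $m+2$ inner vertices and $k-i\ge2$ free ends. By (5), the double sum is $O(\sqrt n\,\delta^m\|f\|_{(2m)})$.

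Since $\frac d{ds}Ef(X)=E(\nabla f(X),\partial_sX)$, inequality (7) completes the proof. $\square$

*Step 4. Adding one vector.* Let $S_s^Uf(y)=Ef(y+X_s^U)$, and let $G_\Gamma$ denote convolution with $N(0,\Gamma)$. Thus $S_0^U=S_0:=G_{\eta I}$ for every $U$. These operators commute with each other and with differentiation, and they do not increase $\|\cdot\|_{(r)}$. Define

$$K_U=G_{\Gamma_U}S_1^US_0$$

for admissible $U$, and $K_U=0$ otherwise.

Suppose that the family $U+v$, obtained by appending $v$ to $U$, is admissible. We claim that

$$\sup_y\big|K_{U+v}f(y)-K_UQ(\partial_v)f(y)\big|\le C\sqrt n\,\delta^m\|f\|_{(4m)} . \tag{8}$$

Let $Q_s$ be the Taylor polynomial of degree $2m$ of $e^{s\ell}$, so that $Q_0=1$ and $Q_1=Q$. Put

$$B_s=G_{\Gamma_{U+v}+s\kappa\,v\otimes v}\;S_{1-s}^{U+v}\,S_s^U .$$

The function $B_sQ_s(\partial_v)f$ equals $K_{U+v}f$ at $s=0$ and $K_UQ(\partial_v)f$ at $s=1$. Apply (6) to $U$ and to $U+v$, and note that

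$$\tfrac\kappa2\partial_v^2-\mathcal L_{U+v}+\mathcal L_U=-\ell(\partial_v).$$

This gives, uniformly in $y$,

$$\frac d{ds}B_sQ_s(\partial_v)f=B_s\,(\partial_sQ_s-\ell Q_s)(\partial_v)f+O\big(\sqrt n\,\delta^m\|f\|_{(4m)}\big).$$

The polynomial $\partial_sQ_s-\ell Q_s$ has only terms of degree between $2m+2$ and $4m$. As $|v|^2\le\delta$, (8) follows.

*Step 5. The statistic.* Put $\lambda=(1-2\eta)n$ and $\mu=\eta\lambda$. Suppose first that two independent infinite samples from the law of $v_1$ are available. Take independent Poisson processes $N_s,N_s'$ of rates $\lambda,\mu$, and independent copies $w_i$ of $w$.

From the first sample form $W_s=\sum_{i\le N_s}w_iv_i$. Let $U_s$ consist of the first $N'_s$ vectors of the second sample. If $U_1$ is admissible, set

$$Z=W_1+X_1^{U_1}+g',$$

where, given all the other variables, $g'\sim N(0,\Gamma_{U_1}+2\eta I)$. Otherwise set $Z=0$.

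Except with probability $O(e^{-cn})$, we have $N_1\le n-\lfloor\eta n\rfloor$ and $N_1'+1\le\lfloor\eta n\rfloor$. Hence the $n$ given vectors suffice, at this cost in total variation.

We use the matrix Chernoff inequality [19]: a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, with mean at most $aI$, has norm greater than $(1+t)a$ with probability at most $d\exp(-t^2a/(3R))$, for $0<t\le1$. Apply it to $\lfloor\eta n\rfloor$ matrices $\kappa v_i\otimes v_i$, with $a=1+\eta$ and $R=\kappa\delta$. For a further independent copy $v$ of $v_1$, it yields

$$\sup_{s\le1}P\{U_s+v\text{ is not admissible}\}\le Ce^{-cn}+ne^{-c/\delta}. \tag{9}$$

Let $h$ be the indicator of a Borel set and $f=S_0h$. Bessel's inequality for Hermite polynomials gives $|\nabla^kf|^2\le k!\,\eta^{-k}$, so $\|f\|_{(4m)}\le C$ in every dimension. Put

$$z_s=W_s+(1-s)\lambda Ev_1,\qquad \varphi(s)=E\,K_{U_s}f(z_s).$$

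Then $\varphi(0)$ is the integral of $h$ against $N(\lambda Ev_1,(1+5\eta)I)$, and $\varphi(1)=E[h(Z);\ U_1\text{ admissible}]$. Differentiation of the Poisson weights and of $z_s$ gives

$$\varphi'(s)=\mu E\big[(K_{U_s+v}-K_{U_s})f(z_s)\big]+\lambda E\big[K_{U_s}f(z_s+wv)-K_{U_s}f(z_s)-\partial_vK_{U_s}f(z_s)\big].$$

By Taylor's formula and the definition of $Q$, the second term equals

$$\mu E\big[K_{U_s}(1-Q(\partial_v))f(z_s)\big]+O(n\delta^m).$$

Therefore, by (8) and (9), for large $n$,

$$\varphi'(s)=\mu E\big[K_{U_s+v}f(z_s)-K_{U_s}Q(\partial_v)f(z_s)\big]+O(n\delta^m)=O(n^{3/2}\delta^m).$$

This is $o(n^{-b})$, uniformly in $h$, in $d$ and in the law. The statistic $\sqrt n\,Z/\lambda$ has the required property. $\square$

**Proof of Theorem 1.** If $p=\infty$, replace $p$ by a finite integer with $\beta_p<\beta$ and enlarge $L$. Choose $\alpha$ and $\varepsilon>0$ with

$$\frac1{2\beta}<\alpha<\frac{p-2}{p-1},\qquad(1-\varepsilon-\alpha)(p-1)>1. \tag{10}$$

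Put $d=\lfloor n^\alpha\rfloor$. There is a $d$-dimensional subspace $F$ at distance $O(d^{-\beta})$ from every point of $AM$. Since $AM$ is bounded, we can choose $F$ to consist of finitely supported sequences. The orthogonal projection $\Pi$ onto $F$ is then defined on $\mathbb R^{\mathbb N}$. Write $\theta=\Pi Ax$, and fix $\eta\in(0,1/4]$ and $b>0$.

We first centre the data by the median method of [15]. Divide the first $\lfloor\eta n\rfloor$ vectors $\Pi u_i$ into blocks of size $\lceil36d/\eta\rceil$. By Chebyshev's inequality, each block mean is within $\sqrt\eta/3$ of $\theta$ with probability at least $3/4$.

Let $\theta_0$ be the first block mean lying within $2\sqrt\eta/3$ of more than half of the block means, or $0$ if there is none. By Hoeffding's inequality, $|\theta_0-\theta|\le\sqrt\eta$ except with probability $\exp(-c_\eta n^{1-\alpha})$. We condition on such a value of $\theta_0$.

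For the remaining $n'=n-\lfloor\eta n\rfloor$ measurements, put

$$z_i=\Pi u_i-\theta_0,\qquad y_i=z_i\,\mathbf 1\{|z_i|^2\le n'^{\,1-\varepsilon}\}.$$

Then $E\,y_i\otimes y_i\le(1+\eta)I$. By (3), $E|(h,z_i)|^p\le C$ for unit $h\in F$, and Minkowski's inequality gives $E|z_i|^p\le Cd^{p/2}$. The inequalities of Hölder and Markov now give

$$|Ez_i-Ey_i|\le C\,P\{|z_i|^2>n'^{\,1-\varepsilon}\}^{1-1/p}\le C\,(d/n^{1-\varepsilon})^{(p-1)/2}.$$

Let $\theta'=\theta_0+Ey_i$. By (10), there is $c>0$, independent of $\eta$ and $b$, such that for large $n$

$$\sqrt n\,|\theta'-Ax|\le n^{-2c}. \tag{11}$$

Apply Proposition 1 to the vectors $y_i/\sqrt{1+\eta}$, with exponent $b+1$. Multiply the result by $\sqrt{1+\eta}$ and add $\theta_0+\tau_n(\zeta-\Pi\zeta)$, where $\tau_n^2=(1+\eta)^2/n'$ and $\zeta$ is independent of everything else. This defines $\tilde u_n$. Its conditional law is within $n'^{-b-1}$ of $\mathcal N(\theta',\tau_n^2)$.

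Consider the logarithm of the likelihood ratio of $\mathcal N(\theta',\tau_n^2)$ to $\mathcal N(Ax,\tau_n^2)$. Under either law it is normal, with variance $t^2$ and mean $\pm t^2/2$, where $t\le n^{-2c}$ by (11). For large $n$, the ratio is therefore within $n^{-c}$ of $1$ outside a set of probability at most $\exp(-n^c)$ under both laws.

Averaging over $\theta_0$ proves (4) with remainder $n^{-b}$, for $n\ge n_0(\eta,b)$. Finally, take $\eta=1/k$ and $b=k$, where $k=k(n)\to\infty$ so slowly that $n\ge n_0(1/k,k)$. For the finitely many remaining $n$, take $\rho_n=1$. $\square$

**Proof of Theorem 2.** Let $\alpha_p=1/(2\beta_p)$ and choose $\alpha\in(\alpha_p,1/(2\beta))$. Take $c>0$ with

$$\alpha_p+2c<\alpha,\qquad 2\alpha\beta<1-c .$$

Put $d=2\lceil n^\alpha\rceil$ and $R=\log n$, and let $F$ be the $d$-dimensional subspace of the hypothesis. For large $n$, $AM$ contains all vectors of $F$ of length $R\tau_n$.

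*The laws.* Draw uniformly a subspace $V\subset F$ of dimension $d/2$ and a unit vector $e\in V$. Given $(V,e)$, let

$$u_i=c_1\pi^{-1/p}\,\chi_i\,(e+z_i).$$

Here the $\chi_i$ are Bernoulli variables of mean $\pi$, the $z_i$ are standard Gaussian in $V\cap e^\perp$, and all are independent. The number $\pi$ is defined by $c_1\pi^{1-1/p}=R\tau_n$, with $1/\infty=0$. It tends to zero, and $Eu_i=R\tau_ne\in AM$.

For unit $h$ and finite $q\in[2,p]$,

$$\big(E|(h,u_i-Eu_i)|^q\big)^{1/q}\le2c_1\pi^{1/q-1/p}(1+\sqrt q)\le4c_1\sqrt q .$$

Thus the errors belong to $\mathcal P_p$ for a small constant $c_1=c_1(p,L)$.

Let $K=\sum\chi_i$. Since $n\pi=O(n^{\alpha_p/2+c}\log^2n)$, we have $K=o_P(\sqrt d)$. Let $S\subset V$ be the span of the measurements, and $\Pi_S$ the orthogonal projection onto it.

Given $K$, the Gram matrix of the $K$ vectors $z_i$ with $\chi_i=1$ has mean $(d/2-1)I$ and mean square Hilbert–Schmidt deviation $O(K^2d)$. So its smallest eigenvalue is at least $d/4$ with probability tending to one. On this event, each vector $y=\sum t_i(e+z_i)$ of $S$ satisfies $(y,e)^2\le K\sum t_i^2\le4K|y|^2/d$. Hence

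$$|\Pi_Se|^2=O_P(d^{-1/2}). \tag{12}$$

*The test.* Let $Y$ be the projection of $\tilde u_n/\tau_n$ onto $F$. It is defined by the coordinate series where these converge, and as zero elsewhere. Under the target Gaussian law, $Y\sim N(Re,I_F)$. Put $J=2\Pi_V-I$ and

$$B_{V,e}=\{y\in F:\ |y|^2\le2d,\ \ (Jy,y)\le R\sqrt d,\ \ (y,e)\ge R/2\}.$$

Since $\operatorname{tr}J=0$, this set has Gaussian probability tending to one. It remains to show that $P\{Y\in B_{V,e}\}\to0$ under the joint law of $(V,e)$ and the statistic.

Given the sample, draw $O$ uniformly among the orthogonal maps of $F$ that fix $S$ pointwise. Then $(OV,Oe,u_1,\dots,u_n)$ has the same law as $(V,e,u_1,\dots,u_n)$. Indeed, both laws are invariant under the orthogonal group, and they induce the same law on its orbits.

The vector $Y$ depends only on the sample and on independent randomization. Write $Y=Y'+Y''$ with $Y'\in S$ and $Y''\in S^\perp$. In computing $P\{Y\in B_{V,e}\}$, we may therefore take the direction of $Y''$ to be conditionally uniform in $S^\perp$.

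On $S^\perp$, $J$ has eigenvalues $\pm1$ and trace $-\dim S$. For a uniform unit vector $\omega$ of this space, with $k=\dim S^\perp\ge d-K$,

$$E(\omega,e)^2\le\frac1k,\qquad E(J\omega,\omega)^2=\frac{(\dim S)^2+2k}{k(k+2)} .$$

On $\{|Y|^2\le2d\}$ it follows that $(Y'',e)=O_P(1)$ and $(JY'',Y'')=O_P(\sqrt d)$.

Now $(JY,Y)=|Y'|^2+(JY'',Y'')$. The first two conditions defining $B_{V,e}$ thus force $|Y'|^2=O_P(R\sqrt d)$. By (12), they give

$$(Y,e)\le|Y'|\,|\Pi_Se|+O_P(1)=O_P(\sqrt R).$$

As $R\to\infty$, the probability that the third condition holds as well tends to zero. $\square$

**Proof of Corollary 1.** Apply (4) to the sets $\{y:\|T_n(y)-x\|_*>r_n\}$ and $\{y:x\notin D_n(y)\}$. The assertions follow from $\sum\rho_n<\infty$ and $\rho_n=o(\gamma_n)$. $\square$

**Proof of Corollary 2.** The mean is sufficient when the errors have law $\mathcal N(0,1)$, so $\mathcal R_n\ge\mathcal G(n^{-1/2})$.

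Fix $x_0\in M$ and let $D$ be the diameter of $M$ for $\|\cdot\|_*$. Replacing an estimate by $x_0$ when its distance from $x_0$ exceeds $2D$ does not increase the loss, and makes the loss at most $(3D)^q$. Apply such a Gaussian estimator to $\tilde u_n$ and integrate (4). This gives

$$\mathcal R_n\le(1+n^{-c})\,\mathcal G(\tau_n)+(3D)^q\rho_n . \tag{13}$$

If $Y\sim\mathcal N(Ax,\tau^2)$ and $0<t\le1$, then $tY+(1-t)Ax_0$ is an observation at level $t\tau$ of the point $tx+(1-t)x_0\in M$. Hence $\mathcal G(\tau)\le t^{-q}\mathcal G(t\tau)$. In particular,

$$\mathcal G(\tau_n)\le(n\tau_n^2)^{q/2}\,\mathcal G(n^{-1/2}),\qquad \mathcal G(n^{-1/2})\ge n^{-q/2}\,\mathcal G(1).$$

Finally $\mathcal G(1)>0$, because $M$ contains two points at positive distance and their Gaussian laws are equivalent. The last term of (13) is therefore negligible, and the result follows. $\square$
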